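# Instance-Optimal Regret and Smoothed Extension for Pandora's Box

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the instance-optimal regret of online Pandora's Box with $n$ boxes and semi-bandit feedback. For arbitrary reward distributions on $[0,1]$ and almost every cost vector, a deterministic algorithm has regret at most $(C+o(1))\log T$ after $T$ rounds. The constant $C$ is explicit. It has a Lai–Robbins term for each box that the optimal policy never opens, and a Cramér–Rao term for each other box. We prove a lower bound with the same constant, valid outside a null set of distributions in a sense made precise below. The same algorithm has the minimax regret $\widetilde O(\sqrt{nT})$. When the costs are randomly perturbed at scale $\eta$, its regret is $O(n^2\log^4(nT)/\eta)$, uniformly over the distributions. We also show that algorithms that always remain optimistic can lose an extra factor of $\log T$. Finally, the exceptional costs cannot be removed: every algorithm has regret $T^{1/2-\varepsilon}$ infinitely often on some fixed instance.

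## 1 Introduction

In the Pandora's Box problem of Weitzman (1979), a searcher faces $n$ boxes. Each hides an independent random reward and can be opened at a known cost. She opens boxes one after another, stops when she likes, and keeps the best reward found. With known distributions, the optimal policy is described by one threshold per box. A firm that pays for quotes from the same suppliers every week faces this problem, except that it must learn the distributions from the quotes it buys.

The worst case of this learning problem is well understood. Gatmiry et al. (2024) proved an $\Omega(\sqrt{nT})$ regret lower bound. Agarwal et al. (2024) gave a general optimistic algorithm, and Liu et al. (2025) obtained the matching bound $\widetilde O(\sqrt{nT})$. That rate has since been extended to broad classes of stochastic problems (Hu and Ghuge, 2026; Zhuo and Nagarajan, 2026; Harada et al., 2026).

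The hard instances behind these rates change with $T$, whereas the firm faces a single instance. For multi-armed bandits, the cost of learning a fixed instance is given by the theorem of Lai and Robbins (1985). To our knowledge, Pandora's Box has had no such theorem. Its policies form a continuum with no gap below the optimum, and the price of a sample depends on when in the round it is bought. Our results are as follows, with related work in Appendix A.

- **The exact constant.** Let box $i$ have cost $c_i$, reward $v_i\sim D_i$, CDF $F_i$ and optimal threshold $\sigma_i$, with $\sigma_1>\dots>\sigma_n$. The optimal policy opens boxes $1,\dots,k$ with positive probability and never opens the others. For every $D$ and almost every $c$, we achieve regret at most $(C(D,c)+o(1))\log T$, where
$$C(D,c)=\sum_{j\le k}\frac{\operatorname{Var}[(v_j-\sigma_j)_+]}{2(1-F_j(\sigma_j))}\sum_{l<j}\frac{F_l'(\sigma_j)}{F_l(\sigma_j)}\;+\;\sum_{i>k}\frac{c_i-\mathbb E(v_i-\ell)_+}{\kappa_i}.\tag{1}$$
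Here $\ell$ is the essential infimum of $\max_j\min(v_j,\sigma_j)$, and $\kappa_i$ is the KL divergence needed to lift the threshold of box $i$ above $\ell$. Theorem 4.2 is the matching lower bound.

- **Finite-time guarantees.** The same algorithm retains the $\widetilde O(\sqrt{nT})$ bound of Liu et al. (2025). Perturbing the costs makes its regret polylogarithmic in $T$, for all distributions at once (Theorem 5.1).

- **Two limits.** Algorithms that always remain optimistic, including that of Liu et al. (2025), have regret $\Omega(\log^2T)$ on an instance with $C=1/8$. Moreover, unlike in bandits, no algorithm has subpolynomial regret on all instances (Propositions 3.2 and 3.3).

**Technical Overview.** A wrong threshold vector is optimal for the true distributions with wrong costs. Its regret is therefore a duality gap in the costs. Near a generic instance, this gap splits into one term per box.

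**Technique 1: Optimism That Switches Off.** Frequently opened boxes use their empirical thresholds, and the others use a KL upper confidence bound. The optimistic threshold of a useless box settles at $\ell$. Such a box is then explored only after the search has gone as badly as it can, which is when a sample is cheapest.

**Technique 2: Opening Probabilities as Estimators.** The probability that a policy opens box $i$ does not depend on $D_i$. Any learner, whether or not it uses thresholds, thus reveals an estimate of $\sigma_i$ in each round. Duality bounds its regret below by the squared error of this estimate, and a coding argument bounds the cumulative squared error below.

## 2 Preliminaries

**Online Pandora's Box.** We use the model of Liu et al. (2025). Box $i$ has a known cost $c_i\in(0,1]$ and an unknown distribution $D_i$ on $[0,1]$. A policy $\pi$ adaptively opens at least one box. It earns the largest reward seen minus the costs paid. Let $R(\pi)$ be its expected utility and $Q_i(\pi)$ the probability that it opens box $i$.

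In round $t$ the learner picks $\pi_t$ using its past observations and a random seed. It sees only the rewards of the boxes it opens, and all rewards are independent. Equivalently, the $m$-th opening of box $i$ returns the $m$-th term of an i.i.d. sequence. Write $Q_{t,i}=Q_i(\pi_t)$, and let $m_{t,i}$ count the openings of box $i$ before round $t$.

**Optimal Policy and Regret.** Put $\bar F_i=1-F_i$ and $\varphi_i(y)=\mathbb E(v_i-y)_+$. The threshold $\sigma_i\in[-1,1-c_i]$ solves $\varphi_i(\sigma_i)=c_i$, so $c_i-\varphi_i(z)=\int_{\sigma_i}^z\bar F_i$.

The *threshold policy* $s\in\mathbb R^n$ orders the boxes by decreasing $s_i$, breaking ties by label. It stops once the best reward is at least the next threshold. Write $j\prec i$ if $j$ comes earlier in this order. Box $i$ is opened exactly when $v_j<s_i$ for all $j\prec i$. Otherwise, some opened box $j\prec i$ has $v_j\ge s_i$. Define
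$$r(\pi)=R(\sigma)-R(\pi),\qquad \mathrm{Reg}_T=\mathbb E\sum_{t\le T}r(\pi_t),\qquad q_i=Q_i(\sigma),\qquad \Phi(s)=\mathbb E\max_i\min(v_i,s_i).$$

The next lemma is the amortization of Kleinberg et al. (2016), applied with arbitrary thresholds.

**Lemma 2.1 (Duality).** *For every policy $\pi$ and every $s\in\mathbb R^n$,*
$$r(\pi)\ge\Phi(\sigma)-\Phi(s)+\sum_iQ_i(\pi)\big(c_i-\varphi_i(s_i)\big),\tag{2}$$
*with equality when $\pi$ is the threshold policy $s$.*

*Proof.* The best opened reward is at most $\max_i\min(v_i,s_i)+\sum_{i\text{ opened}}(v_i-s_i)_+$. Opening box $i$ is independent of $v_i$, so $R(\pi)\le\Phi(s)-\sum_iQ_i(\pi)(c_i-\varphi_i(s_i))$.

Under policy $s$, only the last opened box $l$ can have $v_l>s_l$. In that case the best reward is $v_l$, and $\max_i\min(v_i,s_i)=s_l$. Otherwise the best reward equals $\max_i\min(v_i,s_i)$. So equality holds for policy $s$, and in particular $R(\sigma)=\Phi(\sigma)$. ∎

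Taking $s=\sigma$ gives $0\le r(\pi)\le n+1$. We need two more facts. First, $\max_j\min(v_j,s_j)$ has CDF $\prod_{j:s_j>y}F_j(y)$. Hence moving $s_i$ from $y_0$ to $y_1$ changes $\Phi$ by
$$\int_{y_0}^{y_1}\bar F_i(y)\prod_{j\ne i:\,s_j>y}F_j(y)\,dy.\tag{3}$$
Second, lowering the thresholds of unopened boxes does not alter a run. So if $s'$ arises from $s$ by lowering the coordinates in a set $S$, then
$$|Q_j(s)-Q_j(s')|\le\sum_{i\in S}Q_i(s)\quad\text{for all }j.\tag{4}$$

**Regular Instances.** Let $a_j=\min\operatorname{supp}D_j$. Let $\mathcal N$ consist of the points $a_j$ and all points where some $F_j$ is not differentiable.

**Definition 2.2.** *The instance $(D,c)$ is regular if $\sigma_1,\dots,\sigma_n$ are distinct and lie outside $\mathcal N$.*

For every $D$, almost every $c$ is regular. Indeed, $\mathcal N$ is null by Lebesgue's theorem on monotone functions. Irregularity forces some $c_i$ into $\varphi_i(\mathcal N\cup\{\sigma_j:j\ne i\})$, which is null because $\varphi_i$ is Lipschitz.

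For a regular instance, label the boxes so that $\sigma_1>\dots>\sigma_n$, and put $G_j=\prod_{l<j}F_l$. Then $q_j=G_j(\sigma_j)$ is nonincreasing in $j$. Call the boxes $j\le k$ with $q_j>0$ *active* and the rest *dormant*.

Let $\ell=\max_j\min(a_j,\sigma_j)$. For dormant $i$, some $j<i$ has $F_j(\sigma_i)=0$, and so $a_j>\sigma_i$ by regularity. Thus $\sigma_i<\ell$, and the maximum defining $\ell$ is attained by an active box.

**The Constant.** For a distribution $E$ on $[0,1]$ and $y<1-c_i$, define
$$Z_y(v)=\frac{1-\max(v,y)}{1-y-c_i}=1+\frac{c_i-(v-y)_+}{1-y-c_i},\qquad K_i(E,y)=\max_{0\le\lambda\le1}\mathbb E_E\log(1-\lambda+\lambda Z_y).$$
This is the dual form, due to Honda and Takemura (2010), of the least KL divergence from $E$ to a distribution with threshold above $y$. Our proofs use only the formula. Set $\kappa_i=K_i(D_i,\ell)$, or $\kappa_i=\infty$ if $\ell\ge1-c_i$. With
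$$g_j=G_j'(\sigma_j),\quad p_j=\bar F_j(\sigma_j)>0,\quad V_j=\operatorname{Var}[(v_j-\sigma_j)_+],\quad \Delta_i=c_i-\varphi_i(\ell),$$
the terms of (1) are $C_j=g_jV_j/(2p_jq_j)$ for active $j$ and $C_i=\Delta_i/\kappa_i$ for dormant $i$.

Fix $\rho\in(0,1)$ with $4\rho$ smaller than every $\sigma_i-\sigma_{i+1}$, and smaller than $\ell-\sigma_i$ and $\Delta_i$ for every dormant $i$. For active $j$, let
$$\psi_j(q)=\max_{|z-\sigma_j|\le\rho}\int_{\sigma_j}^z(q-G_j(y))\bar F_j(y)\,dy,\qquad r_j(z)=\int_{\sigma_j}^z(G_j(z-)-G_j(y))\bar F_j(y)\,dy.$$

**Lemma 2.3 (Splitting the regret).** *(a) Every policy satisfies*
$$r(\pi)\ge\sum_{j\le k}\psi_j(Q_j(\pi))+\sum_{i>k}(\Delta_i-\rho)Q_i(\pi).$$
*(b) Let $s\in[-1,1]^n$ have $|s_j-\sigma_j|\le\rho$ for all $j\le k$. Then $|Q_j(s)-G_j(s_j-)|\le\sum_{i>k}Q_i(s)$ for $j\le k$, and*
$$r(s)\le\sum_{j\le k}r_j(s_j)+\sum_{i>k}\big(\Delta_i+(s_i-\ell)_++n\rho\big)Q_i(s).$$

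*Proof.* If the active coordinates of $s$ are within $\rho$ of $\sigma$, then $\max_{j\le k}\min(v_j,s_j)\ge\ell-\rho$ almost surely. Dormant coordinates that are at most $\ell-\rho$ therefore do not affect $\Phi$. For such $s$, (3) gives
$$\Phi(s)-\Phi(\sigma)=\sum_{j\le k}\int_{\sigma_j}^{s_j}G_j\bar F_j.\tag{5}$$

For (a), apply (2) and (5) with all dormant coordinates equal to $\ell-\rho$. Then optimize each active coordinate separately.

For (b), obtain $s^0$ from $s$ by lowering the dormant coordinates to $-2$. Then $Q_j(s^0)=G_j(s_j-)$, so (4) gives the first claim. For the second, use equality in (2), the bound $\Phi(s)\ge\Phi(s^0)$, and (5) for $s^0$. Finish with $|c_j-\varphi_j(s_j)|\le\rho$ and $c_i-\varphi_i(s_i)\le\Delta_i+(s_i-\ell)_+$. ∎

## 3 $(C+o(1))\log T$ Regret Bound for Regular Instances

### 3.1 Algorithm and Main Result

Let $\hat D_{i,m}$ be the empirical distribution of the first $m$ rewards of box $i$. We use two estimates of $\sigma_i$.

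- **Empirical threshold.** $\hat\sigma_i(m)$ is the threshold of $\hat D_{i,m}$.
- **Optimistic threshold.** With $b(t,m)=\log\big((m+1)\,n^2t\log^2(et)\big)$, let
$$u_i(t,m)=\sup\{y<1-c_i:\ mK_i(\hat D_{i,m},y)\le b(t,m)\}.$$

The second is found by bisection around a one-dimensional concave maximization. We treat both as computed exactly.

> **Algorithm 1.** In round 1, open every box. For $t=2,3,\dots$:
> 1. For each $i$, set $s_{t,i}=\hat\sigma_i(m_{t,i})$ if $m_{t,i}\ge h(t):=t/\log(et)$. Otherwise set $s_{t,i}=u_i(t,m_{t,i})$.
> 2. Run the threshold policy $s_t$ and record the rewards seen.

**Theorem 3.1.** *On every regular instance, Algorithm 1 satisfies*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}\le C(D,c).$$
*If in addition all boxes are active and have finite support, then $\mathrm{Reg}_T=O(1)$.*

Suppose all costs equal 1 and the means are $1>\mu_1>\dots>\mu_n$. Then $k=1$, $\Delta_i=\mu_1-\mu_i$ and $Z_\ell=(1-v)/(1-\mu_1)$. So (1) contains the optimal constant for bounded multi-armed bandits (Burnetas and Katehakis, 1996; Honda and Takemura, 2010).

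The next two results, proved in Appendix C, explain why the algorithm drops optimism and why the theorem assumes regularity.

**Proposition 3.2.** *Let $c=(1/32,1/4)$ and $a>0$. Suppose a learner plays threshold policies with $\mathbb P(s_{t,i}<\sigma_i)\le t^{-a}$ for all $D$, all $i$ and all $t\le T$. Then its regret is $\Omega(\log^2T)$ when $D_1$ is uniform and $D_2$ is Bernoulli$(1/2)$. This instance is regular, with $C=1/8$.*

**Proposition 3.3.** *For every learner and every $\varepsilon>0$, some two-box instance has $\mathrm{Reg}_T\ge T^{1/2-\varepsilon}$ for infinitely many $T$.*

### 3.2 Analysis

Let $L_t=\log(ent)$ and $\beta_{t,i}(m)=A(\sqrt{c_iL_t/m}+L_t/m)$, where $A$ is a large universal constant. Let $\mathcal E_t$ be the event that, for all $i$ and all $m\le t$,
$$u_i(t,m)\ge\sigma_i\quad\text{and}\quad|\varphi_i(y)-c_i|\le\beta_{t,i}(m)\ \text{ for }y\in\{\hat\sigma_i(m),u_i(t,m)\}.$$

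**Lemma 3.4.** *On every instance, the last time at which $\mathcal E_t$ fails (zero if there is none) has expectation $O(1/n)$.*

Appendix B proves this lemma and the properties of $K_i$ used below (Lemma B.1). Each opening raises a counter by one. So if $f(m)\ge0$ is a function of the first $m$ rewards of box $i$, then
$$\mathbb E\sum_{t=2}^TQ_{t,i}f(m_{t,i})\le\sum_{m\le T}\mathbb Ef(m).\tag{6}$$

We now prove Theorem 3.1. Constants may depend on the instance. Fix $\varepsilon\in(0,1/2)$. By regularity, we can choose $\rho\le\varepsilon$ so that, for every active $j$ and every $s$ with $\|s-\sigma\|_\infty\le\rho$,
$$Q_j(s)=G_j(s_j-)\ge(1-\varepsilon)q_j,\qquad r_j(s_j)\le\big(\tfrac12g_jp_j+\varepsilon\big)(s_j-\sigma_j)^2,\qquad\bar F_j(\sigma_j+\rho)>(1-\varepsilon)p_j.$$

**Reducing to good rounds.** Call round $t$ *good* if $h(t)\ge\sqrt t$, every active box has at least $h(t)$ samples, and every box with at least $\sqrt t$ samples has $|s_{t,i}-\sigma_i|\le\rho$. Goodness is determined before the round starts.

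Let $\mathcal M_t$ be the event that $|m_{t',i}-\sum_{t''<t'}Q_{t'',i}|\le t^{2/3}$ for all $i$ and all $t'\le t$. Let $\tau$ be the last time at which $\mathcal E_t$ or $\mathcal M_t$ fails. Lemma 3.4 and Azuma's inequality give $\mathbb E\tau<\infty$.

Since $\beta_{t,i}(\sqrt t)\to0$, there is a constant $t_0$ with the following property. After time $\max(\tau,t_0)$, every box has $s_{t,i}\ge\sigma_i-\rho$, and every box with at least $\sqrt t$ samples has $s_{t,i}\le\sigma_i+\rho$.

Take $t>2\max(\tau,t_0)$ and $t'\in[t/2,t)$, and put $S_{t'}=\{i:m_{t',i}<\sqrt t\}$. Lowering coordinates in $S_{t'}$ brings $s_{t'}$ within $\rho$ of $\sigma$. By (4), every active $j$ has
$$Q_{t',j}\ge q_j/2-\sum_{i\in S_{t'}}Q_{t',i}.$$
By $\mathcal M_t$, the sum of $Q_{t',i}$ over the rounds with $i\in S_{t'}$ is at most $\sqrt t+1+t^{2/3}$. Hence $m_{t,j}\ge q_jt/4-O(t^{2/3})$, which exceeds $h(t)$ for large $t$. All rounds after time $2\tau+O(1)$ are therefore good. The other rounds contribute $O(1)$ regret.

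In good rounds we apply Lemma 2.3(b). With finite supports, each $G_j$ is constant near $\sigma_j$, so $r_j=0$ for small $\rho$. This proves the second claim of the theorem.

**Bounding the active boxes.** In a good round, $(1-\varepsilon)q_j\le Q_{t,j}+\sum_{i>k}Q_{t,i}$ and $0\le r_j(s_{t,j})\le\rho$. Therefore
$$r_j(s_{t,j})\le\frac{Q_{t,j}\,r_j(s_{t,j})}{(1-\varepsilon)q_j}+\frac{2\rho}{q_j}\sum_{i>k}Q_{t,i}.\tag{7}$$
Let $\hat\varphi$ be the empirical version of $\varphi_j$ after $m$ samples. Except with probability $e^{-\Omega(m)}$, at least a fraction $(1-\varepsilon)p_j$ of these samples exceed $\sigma_j+\rho$. If also $|\hat\sigma_j(m)-\sigma_j|\le\rho$, then
$$(1-\varepsilon)p_j|\hat\sigma_j(m)-\sigma_j|\le|\hat\varphi(\sigma_j)-\hat\varphi(\hat\sigma_j(m))|=|\hat\varphi(\sigma_j)-c_j|.$$
The right side has second moment $V_j/m$. By (6), the first term of (7) contributes at most
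$$\frac{(\frac12g_jp_j+\varepsilon)V_j}{(1-\varepsilon)^3p_j^2q_j}\log T+O(1).\tag{8}$$

**Counting the dormant openings.** Suppose dormant box $i$ is opened in a good round $t$, having $m$ samples. Then $s_{t,i}\ge\ell-\rho$, since otherwise the active box attaining $\ell$ would end the search first. As $\ell-\rho>\sigma_i+\rho$, we must have $m<\sqrt t$ and $s_{t,i}=u_i(t,m)$.

This is impossible if $\ell-2\rho\ge1-c_i$. Otherwise it implies $mK_i(\hat D_{i,m},\ell-2\rho)\le b(t,m)$. Put $\kappa=K_i(D_i,\ell-2\rho)>0$. Except with probability $e^{-\Omega(m)}$, we have $K_i(\hat D_{i,m},\ell-2\rho)\ge(1-\varepsilon)\kappa$. So all but $O(1)$ of these openings, in expectation, satisfy
$$m\le N_t:=\max\{m:(1-\varepsilon)\kappa m\le b(t,m)\}\sim\frac{\log t}{(1-\varepsilon)\kappa}.$$
It also follows that, almost surely, every dormant box has $m_{t,i}=O(\log t)$.

**Pricing the dormant openings.** Put $y_1=\ell+2\rho$ and $y_2=\ell+3\rho$. We claim that, almost surely, only finitely many openings of box $i$ have $s_{t,i}>y_2$. We may assume that $y_2<1-c_i$ and $m_{t,i}\to\infty$.

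Suppose $s_{t,i}>y_2$ for a large $t$. Throughout $t'\in[t/2,t]$, box $i$ uses its optimistic threshold and $b(t',m_{t',i})\sim\log t$. Since $K_i(\hat D_{i,m},y)\to K_i(D_i,y)$, we get $m_{t,i}\le(1+o(1))\log t/K_i(D_i,y_2)$. Strict monotonicity of $K_i$ then gives
$$m_{t',i}\,K_i(\hat D_{i,m_{t',i}},y_1)\le(1+o(1))\frac{K_i(D_i,y_1)}{K_i(D_i,y_2)}\log t<b(t',m_{t',i}).$$
Thus $s_{t',i}\ge y_1$ in all these rounds. In each of them, some dormant box is opened whenever $\max_{j\le k}\min(v_j,\sigma_j)<\ell+\rho$. This event has a fixed positive probability. By $\mathcal M_t$, the dormant boxes then have $\Omega(t)$ samples in total, which contradicts the $O(\log t)$ bound.

By the claim, the probability that the $m$-th opening occurs with threshold above $y_2$ tends to zero. So only $o(\log T)$ of the openings with $m\le N_T$ do so in expectation. Including the last term of (7), box $i$ contributes at most
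$$(\Delta_i+O(\rho))\,N_T+o(\log T).\tag{9}$$

**Putting together.** Add (8) and (9), divide by $\log T$, and let $T\to\infty$ and then $\varepsilon\to0$. Since $\kappa\to\kappa_i$ as $\rho\to0$, the limit is $C(D,c)$. ∎

## 4 Matching Lower Bound

A learner can be tuned to one favored distribution, as in Hodges' superefficient estimator. Bounds of Cramér–Rao type therefore allow an exceptional null set. To define null sets without a parametric model, we draw a canonical curve through every distribution.

Let $D_i^x$, for $x\in\mathbb R$, have density proportional to $e^{\xi_x}$ with respect to $D_i$. Let $\sigma_i(x)$ be its threshold. The functions $\xi_x\in C[0,1]$ are defined by
$$\xi_0=0,\qquad\tfrac{d}{dx}\xi_x(v)=(v-\sigma_i(x))_+.$$
This is a universal least favorable submodel in the sense of van der Laan and Gruber (2016). For $x\in\mathbb R^n$, write $D^x=(D_1^{x_1},\dots,D_n^{x_n})$. Let $V_i(x)$ be the variance of $(v-\sigma_i(x))_+$ under $D_i^x$.

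**Lemma 4.1.** *The equation has a unique global solution, and $\sigma_i(x)$ is nondecreasing. If $\sigma_i(x)$ is not an atom of $D_i$, then $\sigma_i'(x)=V_i(x)/D_i^x(v>\sigma_i(x))$. If $(D,c)$ is regular, then $(D^x,c)$ is regular for almost every $x\in\mathbb R^n$.*

Given $c$, call a learner *consistent* if its regret is $o(T^a)$ for every $a>0$ on every regular instance. Algorithm 1 is consistent. A consistent learner need not use threshold policies.

**Theorem 4.2.** *Let the learner be consistent and let $(D,c)$ be regular.*

*(i) On $(D,c)$, we have $\liminf_T\mathrm{Reg}_T/\log T\ge\sum_{i>k}C_i$.*

*(ii) For Lebesgue-almost every $x\in\mathbb R^n$, the regret on $(D^x,c)$ satisfies*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}\ge C(D^x,c).$$

Part (ii) needs the following variant of the bounds of Rissanen (1984) and Dawid (1984). It is proved in Appendix B, together with Lemma 4.1.

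**Lemma 4.3.** *Fix a box $i$, a compact interval $J$ of positive length, and $\varepsilon\in(0,1)$. Let $v^1,v^2,\dots$ be i.i.d. from $D_i^x$. Let $\hat x_m\in J$ be a function of $v^1,\dots,v^{m-1}$ and of independent randomness whose law does not depend on $x$. There is a universal $\delta_0>0$ such that, for almost every $x\in J$ with $|J|\le\delta_0\varepsilon V_i(x)$,*
$$\mathbb P\Big(V_i(x)\sum_{m\le M}(\hat x_m-x)^2\ge(1-\varepsilon)\log M\Big)\to1\quad\text{as }M\to\infty.$$

**Analysis.** We bound each term of Lemma 2.3(a) separately, add the bounds, and let $\rho\to0$.

**Active boxes are sampled linearly often.** Let $j$ be active in a regular instance. Take $z$ slightly below $\sigma_j$ in the definition of $\psi_j$. This gives $r(\pi)\ge\alpha(q_j/2-Q_j(\pi))$ for some $\alpha>0$. So $\sum_tQ_{t,j}\le q_jT/4$ forces $\sum_tr(\pi_t)\ge\alpha q_jT/4$. By the inequalities of Markov and Azuma,
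$$\mathbb P(m_{T+1,j}\le q_jT/8)\le O(\mathrm{Reg}_T/T)+e^{-\Omega(T)}\le T^{-1+o(1)}.\tag{10}$$

**The dormant terms.** Suppose $D$ and $D'$ differ only in box $i$, and $\mathcal A$ is determined by the seed and the first $T$ rounds. The chain rule and data processing give (see Garivier et al., 2019)
$$\mathbb E_D[m_{T+1,i}]\,\mathrm{KL}(D_i\|D_i')\ge\mathbb P_D(\mathcal A)\log\frac1{\mathbb P_{D'}(\mathcal A)}-\log2.\tag{11}$$

Let $i$ be dormant with $\kappa_i<\infty$. Let $W=1-\lambda+\lambda Z_\ell$ at the maximizing $\lambda$. The first-order conditions are $\mathbb E[1/W]\le1$ and $\mathbb E[Z_\ell/W]\le1$ (Cover and Thomas, 2006, Section 16.2). For $\gamma\in(0,1)$, give $D_i'$ density $(1-\gamma)/W$ with respect to $D_i$, and place the remaining mass at 1. Then
$$\mathrm{KL}(D_i\|D_i')\le\kappa_i-\log(1-\gamma).$$
Since $Z_\ell(1)=0$, we also have $\mathbb E_{D_i'}Z_\ell<1$. This says that the threshold of $D_i'$ exceeds $\ell$.

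The density is positive and continuous on $[0,1)$, so the set $\mathcal N$ is unchanged below 1. The new threshold is continuous and strictly increasing in $\gamma$. Hence $D'$ is regular for arbitrarily small $\gamma$. Box $i$ is active in $D'$, because its threshold exceeds $\min(a_j,\sigma_j)$ for every $j\ne i$.

Let $q_i'$ be its optimal opening probability in $D'$, and take $\mathcal A=\{m_{T+1,i}\le q_i'T/8\}$. Then $\mathbb P_{D'}(\mathcal A)\le T^{-1+o(1)}$ by (10). Consistency and Lemma 2.3(a) give $\mathbb E_Dm_{T+1,i}=o(T)$, so $\mathbb P_D(\mathcal A)\to1$. Letting $\gamma\to0$ in (11) yields $\liminf_T\mathbb E_Dm_{T+1,i}/\log T\ge1/\kappa_i$. This proves (i), and it supplies the dormant terms of (ii).

**The active terms.** Fix a box $j$ and the parameters of all other boxes, and write $x$ for the parameter of box $j$. Let $\Gamma(x)$ be the CDF of $\max_{l\ne j}\min(v_l,\sigma_l)$ evaluated at $\sigma_j(x)$. It is nondecreasing. For an interval $J$ with rational endpoints, define
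$$\hat x(q)=\sup\{x'\in J:\Gamma(x')\le q\},\qquad\sup\emptyset=\min J.$$
Let $\hat x_m=\hat x(Q_{t,j})$, where $t$ is the round of the $m$-th opening of box $j$. If there is no such round, let $\hat x_m=\min J$.

The probability $Q_j(\pi)$ does not depend on the distribution of box $j$. So $\hat x_m$ is a function of the seed, the rewards of the other boxes, and the first $m-1$ rewards of box $j$. Lemma 4.3 therefore applies. By Fubini's theorem, for almost every parameter vector its conclusion holds for all $j$ and all rational $J$ and $\varepsilon$.

Fix such a vector whose instance is regular, and use the notation of Section 2 for that instance. Let $j$ be active with $C_j>0$. Then $\Gamma(x)=q_j$ and $\Gamma'(x)=g_jV_j/p_j>0$. For every short enough $J$ with $x$ in its interior,
$$(1-\varepsilon)\Gamma'(x)\,|\hat x(q)-x|\le|q-q_j|\quad\text{for all }q.$$
Choosing $z=\sigma_j+(q-q_j)/g_j$ shows that $\psi_j(q)\ge\big(p_j/(2g_j)-o(1)\big)(q-q_j)^2$ as $q\to q_j$. Together these give
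$$\psi_j(q)\ge(1-\varepsilon)^3\,C_jV_j\;q\,(\hat x(q)-x)^2\tag{12}$$
on a neighborhood of $q_j$ that does not depend on $J$.

The function $\psi_j$ is convex and vanishes at $q_j$, so it is bounded away from zero outside this neighborhood. The right side of (12) is $O(|J|^2)$. Thus (12) holds on all of $[0,1]$ once $J$ is short enough, and
$$\mathbb E\sum_{t\le T}\psi_j(Q_{t,j})\ge(1-\varepsilon)^3C_j\;\mathbb E\Big[V_j\sum_{m\le m_{T+1,j}}(\hat x_m-x)^2\Big].$$
By (10) and Lemma 4.3 with $M=\lfloor q_jT/8\rfloor$, the last expectation is at least $(1-\varepsilon-o(1))\log T$. Letting $\varepsilon\to0$ gives the term $C_j$ and proves (ii). ∎

## 5 $\widetilde O(\sqrt{nT})$ Worst-Case and $\widetilde O(n^2/\eta)$ Smoothed Regret Bounds

The $o(1)$ term in Theorem 3.1 depends on the instance. The following bounds have universal constants and do not assume regularity.

**Theorem 5.1.** *Let $L=\log(enT)$. For every $D$ and $T$, Algorithm 1 satisfies the following.*

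*(i) For every $c$, $\mathrm{Reg}_T=O(L\sqrt{nT}+nL^3)$.*

*(ii) If the costs are drawn once, independently, from densities bounded by $1/\eta$, then $\mathbb E_c\mathrm{Reg}_T=O(n^2L^4/\eta)$.*

**Analysis.** Round 1 and the rounds where $\mathcal E_t$ fails contribute $O(n)$. Fix any other round. Write $s=s_t$, $m_i=m_{t,i}$, and $s^-=\min(s,\sigma)$ coordinatewise. Note that $s_i<\sigma_i$ requires $m_i\ge h(t)\ge t/L$. Applying (2) to the optimal policy and the vector $s^-$ gives
$$\Phi(\sigma)-\Phi(s^-)\le\sum_iq_i\big(\varphi_i(s_i^-)-c_i\big).\tag{13}$$

**Proof of (i).** Combine equality in (2) with $\Phi(s)\ge\Phi(s^-)$ and (13):
$$r(s)\le\sum_iq_i\,\beta_{T,i}(t/L)+\sum_iQ_{t,i}\,\beta_{T,i}(m_i).$$
Since $R(\sigma)\ge-1$, every policy has $\sum_iQ_i(\pi)c_i\le2+r(\pi)$. By Cauchy–Schwarz, $\sum_iq_i\sqrt{c_i}\le\sqrt{2n}$. So the first sum totals $O(L\sqrt{nT}+nL^3)$ over all rounds. The second totals
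$$O\Big(\sum_i\mathbb E\sqrt{c_iLm_{T+1,i}}+nL^2\Big)=O\Big(\sqrt{nL(2T+\mathrm{Reg}_T)}+nL^2\Big).$$
Solving for $\mathrm{Reg}_T$ proves (i). ∎

**Proof of (ii).** Define the intervals $I_i(w)=\{y\in[-1,1]:|\varphi_i(y)-c_i|\le w\}$, and let $w_m=2AL/\sqrt m$. Then $s_i\in I_i(w_{m_i})$ and $w_t\le w_{m_i}$ for all $i$. Also $s_i^-\in I_i(w_t)$. This is trivial when $t\le L^2$, and it follows from $\beta_{T,i}(t/L)\le w_t$ otherwise.

Let $\nu_j$ be the Stieltjes measure of $\log(F_j+1/T)$, which has total mass $\log(1+T)$. The inequality $a-b\le a\log(a/b)$ gives $D_j(I)\le2\nu_j(I)$ for every interval $I$. It also gives
$$F_j(y'-)-F_j(y)\le\big(F_j(y'-)+1/T\big)\,\nu_j((y,y'))\quad\text{for }y<y'.\tag{14}$$
Put
$$\chi_i(m)=w_m\sum_{j\ne i}\Big(\nu_j(I_i(w_m))+\mathbb 1\{I_i(w_m)\cap I_j(w_m)\ne\emptyset\}\Big).$$
By (2) and (13), $r(s)\le B^-+B^+$, where
$$B^-=w_t\sum_{i:s_i<\sigma_i}(q_i-Q_{t,i})_+,\qquad B^+=\Phi(s^-)-\Phi(s)+\sum_{i:s_i>\sigma_i}Q_{t,i}\int_{\sigma_i}^{s_i}\bar F_i.$$

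*Bounding $B^-$.* Let $s_i<\sigma_i$, and suppose policy $\sigma$ opens $i$ while policy $s$ does not. Then policy $s$ opens some $j\prec i$ with $v_j\ge s_i$. If $\sigma_j>\sigma_i$, then $v_j\in[s_i,\sigma_i)\subseteq I_i(w_t)$. Otherwise $\sigma_j\le\sigma_i$ and $s_j\ge s_i$, so $I_j(w_{m_j})$ meets $I_i(w_{m_j})$. Hence
$$B^-\le2\sum_i\chi_i(t)+\sum_jQ_{t,j}\chi_j(m_j).$$

*Bounding $B^+$.* Raise $s^-$ to $s$ one coordinate at a time, in the order $\prec$. By (3), box $i$ contributes $\int_{\sigma_i}^{s_i}\bar F_i\,(Q_{t,i}-H_i)$, where
$$H_i(y)=\prod_{j\prec i}F_j(y)\prod_{j\succ i:\,s_j^->y}F_j(y).$$
If the second product is nonempty, then some $s_j^-$ lies in $(\sigma_i,s_i]$. In that case $I_i(w_{m_i})$ meets $I_j(w_{m_i})$, and we use $Q_{t,i}-H_i\le Q_{t,i}$.

Otherwise, compare $H_i(y)$ with $Q_{t,i}=\prod_{j\prec i}F_j(s_i-)$ factor by factor. By (14),
$$Q_{t,i}-H_i(y)\le(Q_{t,i}+1/T)\sum_{j\ne i}\nu_j(I_i(w_{m_i})).$$
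Since $\int_{\sigma_i}^{s_i}\bar F_i\le w_{m_i}$, we obtain $B^+\le\sum_i(Q_{t,i}+1/T)\chi_i(m_i)$.

*Averaging over the costs.* By (6), $\mathrm{Reg}_T\le5\sum_i\sum_{m\le T}\chi_i(m)+O(n)$. A fixed point lies in $I_i(w)$ with probability at most $2w/\eta$. Two intervals meet only if one contains the left endpoint of the other. By independence of the costs, this has probability at most $4w/\eta$. Hence
$$\mathbb E_c\chi_i(m)=O(nLw_m^2/\eta)=O\big(nL^3/(\eta m)\big).$$
Summing over $i$ and $m$ proves (ii). ∎

## 6 Conclusion and Future Work

We identified the leading constant in the regret of online Pandora's Box and attained it with an algorithm that is also minimax optimal up to logarithms. Two questions remain.

1. **The smoothed rate.** Can the factor $n^2$ in Theorem 5.1(ii) be reduced to $n$?
2. **Problems without an index.** In the prophet inequality, a threshold depends on all later boxes, so Lemma 2.3 does not apply. What replaces (1) there, and for general monotone problems?

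# Appendix

## A Related Work

The closest work is Liu et al. (2025), together with the generalizations cited in Section 1. Wang (2026) obtains $\widetilde O(\sqrt T)$ regret for the prophet inequality. Atsidakou et al. (2024) and Belloni et al. (2026) study contextual versions of Pandora's Box. These guarantees are all polynomial in $T$. Atsidakou et al. already measure a threshold error by the corresponding error in cost.

Graves and Lai (1997) describe the optimal regret for a finite set of control laws through an optimization problem. That viewpoint corresponds to our dormant terms, for which we obtain a closed form. The active terms have no counterpart there, since they arise from a continuum of nearly optimal policies. Logarithmic regret caused by estimation is known in adaptive control (Lai, 1986) and in the newsvendor problem (Besbes and Muharremoglu, 2013). Lattimore and Szepesvári (2017) show that optimism can miss the optimal constant in linear bandits. In Proposition 3.2 it misses the order of growth.

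Our optimistic threshold adapts empirical KL-UCB (Cappé et al., 2013). Switching an index according to the sample count appears in Garivier et al. (2022), where the second index is still optimistic. The mixture martingale in Lemma 3.4 comes from universal portfolios (Cover and Thomas, 2006), and Agrawal et al. (2021) use it for bandits.

## B Technical Lemmas

**Lemma B.1.** *Fix a box $i$ and consider $y<1-c_i$.*

*(a) $K_i(E,y)$ is zero up to the threshold of $E$ and strictly increasing beyond it. It is left-continuous. Unless $E$ is the point mass at 1, it tends to infinity as $y\uparrow1-c_i$.*

*(b) $K_i(\hat D_{i,m},y)\to K_i(D_i,y)$ almost surely. For each $\delta>0$, the event $K_i(\hat D_{i,m},y)<K_i(D_i,y)-\delta$ has probability $e^{-\Omega(m)}$.*

*Proof.* The objective is concave and upper semicontinuous in $\lambda$, with slope $\mathbb E_EZ_y-1$ at zero. This slope is positive exactly when $y$ exceeds the threshold of $E$. Also, $Z_y(v)$ is strictly increasing in $y$ for $v<1$. This proves the first claim. Taking $\lambda=1/2$ proves divergence as $y\uparrow1-c_i$.

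Replacing $\lambda$ by $(1-\gamma)\lambda$ lowers the integrand by at most $-\log(1-\gamma)$. For $\lambda\le1-\gamma$, the integrand is bounded, continuous in $y$, and Lipschitz in $\lambda$ uniformly in $v$. This gives left-continuity. Part (b) follows from Hoeffding's inequality on a finite grid of $\lambda$ and the Borel–Cantelli lemma. ∎

**Proof of Lemma 3.4.** Drop the subscript $i$. By Lemma B.1(a), $-1\le\hat\sigma(m)\le u(t,m)\le1-c$.

*Optimism.* If $\sigma=1-c$, all rewards equal 1 and $u=\sigma$. Otherwise $\mathbb EZ_\sigma=1$. Then $W_m(\lambda)=\prod_{l\le m}(1-\lambda+\lambda Z_\sigma(v^l))$ is a nonnegative martingale with mean 1.

It is a nonnegative combination of the polynomials $\binom ml\lambda^l(1-\lambda)^{m-l}$. Each of these is at most 1 and has integral $1/(m+1)$. Hence $\max_\lambda W_m\le(m+1)\int_0^1W_m\,d\lambda$.

If $u(t',m)<\sigma$ for some $t'\ge t$, it follows that $\int_0^1W_m\,d\lambda>n^2t\log^2(et)$. By Ville's inequality, this happens for some $m$ and some box with probability at most $1/(nt\log^2(et))$.

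*Accuracy.* Write $\beta=\beta_t(m)$, and let $\hat\varphi$ be the empirical version of $\varphi$. For $y\ge-1$, the variable $Y=(v-y)_+$ lies in $[0,2]$, so its variance is at most $2\varphi(y)$.

Let $\varphi(y_-)=c+\beta$. If $y_-\le-1$, then $\hat\sigma(m)\ge y_-$ trivially. Otherwise Bernstein's inequality gives $\hat\varphi(y_-)\ge c$, and so $\hat\sigma(m)\ge y_-$, except with probability $(ent)^{-5}$.

For the other side, we may assume that $\beta<c$ and that the solution of $\varphi(y_+)=c-\beta$ has $y_+<1-c$. Except with probability $(ent)^{-5}$, we have $\hat\varphi(y_+)\le c-\beta/2$. The empirical mean of $(c-Y)^2$ at $y_+$ is then at most $3c$.

Take $\lambda=\gamma(1-y_+-c)$ with $\gamma=\beta/(12c)$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$mK(\hat D_m,y_+)\ge m\Big(\frac{\gamma\beta}2-3c\gamma^2\Big)=\frac{m\beta^2}{48c}\ge\frac{A^2L_t}{48}>b(t,m).$$
Thus $u(t,m)\le y_+$.

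By a union bound, some $\mathcal E_{t'}$ with $t'\ge t$ fails with probability $O(1/(nt\log^2(et)))$. Summing over $t$ proves the lemma. ∎

**Proof of Lemma 4.1.** Drop the subscript $i$. Changing $\xi$ by $\delta$ in supremum norm changes $\log\varphi$ by at most $2\delta$. For $y\ge-1$ we have $\varphi(y)\le2\bar F(y)$, so $\log\varphi$ has slope at most $-1/2$ wherever it is finite. The threshold therefore moves by at most $4\delta$. The vector field is thus globally Lipschitz on $C[0,1]$, and the Picard–Lindelöf theorem applies.

Fix $x$, and put $Y=(v-\sigma(x))_+$ and $V=V(x)$. Since $\sigma(\cdot)$ is Lipschitz, the following hold for $|d|\le1$ with universal constants:
$$\log\frac{\mathrm dD^{x+d}}{\mathrm dD^x}=d(Y-c)+O(d^2),\qquad\mathbb E_{x+d}Y=c+Vd+O(d^2),\qquad\mathrm{KL}(D^x\|D^{x+d})=\tfrac12Vd^2+O(|d|^3).\tag{15}$$
The middle identity reads
$$\int_{\sigma(x)}^{\sigma(x+d)}D^{x+d}(v>y)\,dy=Vd+O(d^2).$$
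This gives the stated derivative. It also shows that the lower derivative of $\sigma$ is at least $V(x)$ everywhere.

Unless $D_i$ is a point mass, $V(x)$ is positive and continuous. Then $\sigma$ has a locally Lipschitz inverse, so preimages of null sets are null. A point mass keeps its original threshold. Finally, a positive continuous density does not change $\mathcal N$. Fubini's theorem now gives regularity almost everywhere. ∎

**Proof of Lemma 4.3.** Let $f_x$ be the density of $D_i^x$ with respect to $D_i$. Define
$$\Lambda_M(x)=\prod_{m\le M}f_x(v^m),\qquad\hat\Lambda_M=\prod_{m\le M}f_{\hat x_m}(v^m),\qquad\bar\Lambda_M=\frac1{|J|}\int_J\Lambda_M(x')\,dx'.$$
When $x$ is drawn uniformly from $J$, the ratio $\hat\Lambda_M/\bar\Lambda_M$ is a nonnegative martingale. So for almost every $x$ it is bounded $\mathbb P_x$-almost surely. Fix such an $x$, with $Y$ and $V$ as in (15). We write $O_P(1)$ for a sequence that is bounded in probability.

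For $B\ge1$, let $\mathcal A$ be the event that the average of $Y$ over $M$ samples is within $B/\sqrt M$ of $c$. Then $\mathbb P_x(\mathcal A)\ge1-B^{-2}$. By (15), $|\mathbb E_{x'}Y-c|\ge V|x'-x|/2$ on $J$. Chebyshev's inequality gives $\mathbb P_{x'}(\mathcal A)\le16/(MV^2(x'-x)^2)$ whenever $|x'-x|\ge4B/(V\sqrt M)$. Hence
$$\mathbb E_x\Big[\mathbb 1_{\mathcal A}\frac{\bar\Lambda_M}{\Lambda_M(x)}\Big]=\frac1{|J|}\int_J\mathbb P_{x'}(\mathcal A)\,dx'=O\Big(\frac B{|J|V\sqrt M}\Big).$$
Since $B$ is arbitrary, $\log(\Lambda_M(x)/\hat\Lambda_M)\ge\frac12\log M-O_P(1)$.

Now put $d_m=\hat x_m-x$ and $S_M=\sum_{m\le M}d_m^2$. By (15), the $m$-th increment of $\log(\Lambda_M(x)/\hat\Lambda_M)$ has magnitude $O(|d_m|)$. Its conditional mean is at most $(1+\varepsilon/3)Vd_m^2/2$. By Hoeffding's lemma and Ville's inequality, the centered increments sum to at most $\varepsilon VS_M/6+O_P(1)$. Therefore
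$$(1+2\varepsilon/3)\,VS_M\ge\log M-O_P(1),$$
which proves the lemma. ∎

## C Omitted Details from Section 3

**Proof of Proposition 3.2.** Here $\sigma=(3/4,1/2)$, $g_2=1$, $p_2=q_2=1/2$ and $V_2=1/16$, so $C=1/8$.

For large $t$, put $\delta=\sqrt{a\log t/(16t)}$ and let $D_2'$ be Bernoulli$(1/2+\delta)$. Its threshold is at least $z=(1+\delta)/2$, and $\mathrm{KL}(D_2\|D_2')\le4\delta^2$. The event $\{s_{t,2}<z\}$ has probability at most $t^{-a}$ under $D'$. By (11), it has probability at most $1/2$ under $D$.

Outside this event $Q_{t,2}\ge z$. Applying (2) and (3) with the vector $(3/4,z)$ gives
$$r(s_t)\ge\frac12\int_{1/2}^z(z-y)\,dy=\frac{\delta^2}{16}.$$
The expected regret of round $t$ is thus $\Omega(\log t/t)$. Summing over $t$ gives $\Omega(\log^2T)$. ∎

**Proof of Proposition 3.3.** Choose $\theta\le1/8$ with $\theta^{2\varepsilon}<1/2$. Let $\nu$ be the law of $\frac14+\sum_{N\ge1}\omega_N\theta^N$, where the digits $\omega_N$ are independent fair bits.

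Let $D_1$ be the equal mixture of $\nu$ and the point mass at 1, and let $c_1=1/8$. Then $\sigma_1=3/4$. For $z\in\operatorname{supp}\nu$, let box 2 have cost $1/4$ and a Bernoulli reward with mean $p_z=1/(4(1-z))\in[1/3,1/2]$. Its threshold is $z$.

Write $r_z$ for the regret of a policy on this instance. By (2) and (3),
$$r_z(\pi)\ge p_z\int_z^y\big(Q_2(\pi)-F_1\big)\quad\text{for }y\in[0,3/4],$$
and $Q_2(\pi)$ does not depend on $z$.

Let $z$ and $z'=z+\theta^N$ differ only in digit $N$, and let $y$ be their midpoint. Let $B$ be the set of points that share their first $N$ digits with $z$. Then $y$ separates $B$ from its translate $B+\theta^N$. Therefore
$$\frac{r_z(\pi)}{p_z}+\frac{r_{z'}(\pi)}{p_{z'}}\ge\int_y^{z'}F_1-\int_z^yF_1=\frac12\int_B|\zeta-z|\,d\nu(\zeta)\ge2^{-N-3}\theta^{N+1}.$$
The last step holds because half of the mass of $B$ lies at distance at least $\theta^{N+1}/2$ from $z$.

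The two Bernoulli laws have KL divergence at most $\frac92\theta^{2N}$. By Pinsker's inequality, the histories of the first $T_N=\lfloor\theta^{-2N}/9\rfloor$ rounds are within total variation $1/2$. So the two regrets at time $T_N$ sum to $\Omega(\theta\,(2\theta)^{-N})$. For large $N$, this exceeds $2T_N^{1/2-\varepsilon}$.

Thus, for every large $N$, the set of $z$ with $\mathrm{Reg}_{T_N}\ge T_N^{1/2-\varepsilon}$ has $\nu$-measure at least $1/2$. By the reverse Fatou lemma, some $z$ belongs to infinitely many of these sets. ∎
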